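\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ln}{\mathcal{L}^{(n)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\nnorm}[1]{\left\vert\!\left\vert\!\left\vert#1\right\vert\!\right\vert\!\right\vert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\bf How often can an MCMC algorithm resample from its past?}\\[10pt]
{\footnotesize (Claude. Autonomous unpublished manuscript)}
\end{center}

\noindent{\bf Abstract}\\
We study a Markov chain that jumps to a uniformly chosen past state at deterministic times $a_1<a_2<\cdots$. For every ergodic chain started out of equilibrium, the limit distribution is preserved if and only if the reciprocals of the remaining times have an infinite sum. For geometrically ergodic chains we find the exact worst-case convergence rate and the order of the worst-case mean square error under every schedule. The central limit theorem of all such chains is preserved if and only if $a_k/k\to\infty$. When $a_k$ grows like $k^\alpha$, we find the sharp polynomial mixing rate needed for a central limit theorem. The classical condition of summable mixing coefficients is sufficient exactly when $\alpha\geq2$.

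\medskip
\noindent Key words: Monte Carlo methods, Resampling, Central limit theorem, Polynomial ergodicity, Random recursive trees

\section{Introduction}\label{intro}
A Markov Chain Monte Carlo (MCMC) sampler accumulates an approximation of its target $\pi$ as it runs, and it is tempting to feed that approximation back into the simulation. \citet{atchade06} proposed a direct way of doing so: at prescribed times $a_1<a_2<\cdots$, the usual move from a kernel $P$ is replaced by a uniform draw from the past states. His main theorem (Theorem 2.1 there) assumes that $P$ is geometrically ergodic. It bounds the distance between the law of $X_n$ and $\pi$, and so gives a sufficient condition for convergence, which involves both the schedule and the rate of $P$.

In this paper we replace that condition by a necessary and sufficient one, which involves the schedule alone and needs no rate for $P$. We also obtain the best possible bound under geometric ergodicity and the best possible exponent under polynomial ergodicity. We then go from the law of $X_n$ to the Monte Carlo averages. For geometrically ergodic chains we characterize the schedules that keep the error of order $n^{-1/2}$, and those that keep the central limit theorem (CLT) unchanged. Our most delicate result concerns slowly mixing chains. If $a_k\geq ck^\alpha$ with $1<\alpha<2$, the CLT for bounded functions holds when $P^d$ converges at the rate $o(d^{-\alpha/(2\alpha-2)})$, and it can fail if $o$ is replaced by $O$.

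The same process was later introduced as a model of animal movement by \citet{bss14}. \citet{mub19} represented it as a Markov chain indexed by a weighted random recursive tree. For i.i.d.\ times between resamplings with eight moments, they obtained limit laws for the position and convergence in probability of the occupation measure. We use their representation throughout. \citet{bm24} computed the power-law relaxation of confined diffusions that resample at Poisson times. P\'olya urns with infinitely many colours are close relatives, in which every step is a resampling followed by a move. For these, \citet{bjt20} proved a strong law under uniform ergodicity, and we borrow their device of computing covariances at the last common ancestor. \citet{jmv23} obtained the fluctuations of such urns under geometric drift and spectral assumptions, extending the classical phase transition at eigenvalue $1/2$. \citet{weibel25} proved an $L^2$ ergodic theorem for chains indexed by general trees, and showed for compact reversible kernels that the path has the smallest variance. Resampling from an auxiliary chain is analyzed in \citet{atchade10}. To our knowledge, necessary and sufficient conditions on a deterministic schedule have not been given before, nor has a CLT for the averages of this process under polynomial mixing.

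Section \ref{past} treats the law of $X_n$ and Section \ref{averages} the averages. Section \ref{examples} gives examples, including the chain that shows the polynomial exponents to be sharp. Section \ref{proof} contains the proofs.

\section{Resampling from the past}\label{past}
Let $P$ be a transition kernel with invariant distribution $\pi$ on a countably generated space $(\X,\mathcal B)$. Fix integers $0=a_0<a_1<\cdots$ and put $\A=\{a_1,a_2,\ldots\}$. The sampler starts from $X_0\sim\mu$. Given $\F_{n-1}=\sigma(X_0,\ldots,X_{n-1})$, it draws
\[X_n\sim\frac1n\sum_{j=0}^{n-1}\delta_{X_j}\quad\mbox{if }n\in\A,\qquad X_n\sim P(X_{n-1},\cdot)\quad\mbox{otherwise.}\]
A burn-in of length $B$ is covered by shifting time by $B$ and replacing $\mu$ by $\mu P^B$.

We call $\{a_k,\ldots,a_{k+1}-1\}$ the $k$th \emph{run}. Its length is $\ell_k=a_{k+1}-a_k$. Write $[l]_z=1+z+\cdots+z^{l-1}$. For $n$ in the $k$th run, define $u_n=n-a_k$ and
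\begin{equation}\label{phi}
\phi_n(z)=z^{u_n}\prod_{i=0}^{k-1}q_i(z),\qquad q_i(z)=\frac{a_i+[\ell_i]_z}{a_{i+1}}.
\end{equation}

\subsection{Theoretical discussion}
For $V:\X\to[1,\infty)$, let $|f|_V=\sup|f|/V$ and $L_V=\{f:|f|_V<\infty\}$; all functions are measurable. For a signed measure $\nu$, let $\norm{\nu}_V=\sup_{|f|_V\leq1}|\nu(f)|$, written $\norm{\nu}$ when $V\equiv1$. The operator norm on $L_V$ is $\nnorm{\cdot}_V$. Let $\Ln(x,\cdot)$ be the law of $X_n$ given $X_0=x$. The errors of the plain chain and of the resampled chain are
\[\varepsilon(d)=\norm{\mu P^d-\pi},\qquad e_n=\Vert\mu\Ln-\pi\Vert.\]
Each of the following assumptions is in force only where it is mentioned.

\medskip
\noindent\textbf{Assumption (A):} \textit{There are $V$ with $\pi(V)<\infty$, $\rho\in(0,1)$ and $C_0<\infty$ such that $\nnorm{P^d-\pi}_V\leq C_0\rho^d$ for all $d\geq0$.}

\medskip
\noindent\textbf{Assumption (B):} \textit{There are $\alpha>1$ and $c>0$ such that $a_k\geq ck^\alpha$ for all $k$. We then put $\gamma=1-1/\alpha$.}

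\medskip
The kernel $P_\rho=\rho I+(1-\rho)\pi$ satisfies (A) with equality, with $C_0=\nnorm{I-\pi}_V$.

\begin{theorem}\label{thm1}
For every kernel and every schedule, $\Ln=\phi_n(P)$. Moreover:
\begin{description}
\item[(i)] Suppose that $\mu\neq\pi$ and $\varepsilon(d)\to0$. Then $e_n\to0$ if and only if
\begin{equation}\label{harm}\sum_{n\geq1,\;n\notin\A}\frac1n=\infty.\end{equation}
\item[(ii)] Under (A), $\nnorm{\Ln-\pi}_V\leq C_0\phi_n(\rho)$. For $P_\rho$, equality holds for every $n$ and every schedule.
\item[(iii)] Assume (B) and $\varepsilon(d)=O(d^{-s})$ with $s>0$. Then $e_n=O(n^{-\min(\gamma s,1)})$ if $\gamma s\neq1$, and $e_n=O(n^{-1}\log n)$ if $\gamma s=1$. If $\gamma s<1$ and $\varepsilon(d)=o(d^{-s})$, then $e_n=o(n^{-\gamma s})$.
\end{description}
\end{theorem}
\begin{proof}Given in Section \ref{pf1}.\end{proof}

The identity $\Ln=\phi_n(P)$ is the random time change of \citet{mub19}, written for a deterministic schedule. The recursion behind it is already in \citet{atchade06}. Up to a constant, his bound follows from (ii) by replacing each $[\ell_i]_\rho$ with the larger number $1/(1-\rho)$. (The factor $\rho^{n-k}$ in his statement should be read as $\rho^{n-a_k}$, as in his proof.) Note that (i) is not a worst-case statement: when (\ref{harm}) fails, convergence fails for every ergodic $P$ and every $\mu\neq\pi$.

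\section{Averages along the resampled chain}\label{averages}
In practice $\pi(f)$ is estimated by $S_n(f)/n$, where $S_n(f)=\sum_{j<n}f(X_j)$. Resampling copies early fluctuations into the future, so this estimate can be poor even if every $X_n$ has law $\pi$. Write $\bar f=f-\pi(f)$. We ask when the resampled chain has the same limit theorem as the plain one, namely
\begin{equation}\label{clt}
\frac{S_n(\bar f)}{\sqrt n}\Longrightarrow N(0,\sigma^2(f)),\qquad\sigma^2(f)=\pi(\bar f^2)+2\sum_{d\geq1}\pi(\bar fP^d\bar f).
\end{equation}

\subsection{Theoretical discussion}
We begin with the mean square error. For $1\leq m\leq n$ define
\[w_{m,n}=\exp\Big(\sum_{j=m}^{n-1}\frac{\rho^{u_j}}{j}\Big),\qquad\Lambda_n=\sum_{m=1}^nw_{m,n}^2,\qquad\Delta(\rho)=\lim_{t\to\infty}\;\sup_{m\geq1,\,n\geq tm}\frac{\log w_{m,n}}{\log(n/m)}.\]
Thus $\Delta(\rho)$ is the largest logarithmic average of $\rho^{u_j}$ over long windows.

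\begin{theorem}\label{thm2}
There is a constant $C_\rho$, depending only on $\rho$, such that the following hold for every schedule.
\begin{description}
\item[(i)] If (A) holds and $M_2=\sup_d\mu P^d(V^2)<\infty$, then $\E S_n(\bar f)^2\leq C_\rho C_0^2M_2|f|_V^2\Lambda_n$ for all $f\in L_V$ and $n\geq1$.
\item[(ii)] If $P=P_\rho$ and $\mu=\pi$, then $\E S_n(\bar f)^2\geq C_\rho^{-1}\pi(\bar f^2)\Lambda_n$ for all $f\in L^2(\pi)$ and $n\geq1$.
\item[(iii)] $\Lambda_n=O(n)$ if and only if $\Delta(\rho)<1/2$.
\end{description}
\end{theorem}
\begin{proof}Given in Section \ref{pf2}.\end{proof}

\begin{theorem}\label{thm3}
For a given schedule, the following are equivalent.
\begin{description}
\item[(a)] $a_k/k\to\infty$.
\item[(b)] The convergence (\ref{clt}) holds whenever $P$ satisfies (A), $\mu(V)<\infty$ and $f^2\in L_V$.
\end{description}
\end{theorem}
\begin{proof}Given in Section \ref{pf3}.\end{proof}

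Condition (a) appears in \citet{atchade06} as a rule of thumb for preserving the limit distribution. It is much stronger than (\ref{harm}), and what it characterizes is the preservation of the CLT. In particular, for a geometrically ergodic sampler, the schedules $a_k\approx k^{1.3}$ recommended there leave the asymptotic variance unchanged, even if they reduce the empirical autocorrelations.

We now drop geometric ergodicity. Let
\[\beta(d)=\int\pi(dx)\norm{P^d(x,\cdot)-\pi}.\]
For the plain stationary chain, $\sum_d\beta(d)<\infty$ implies (\ref{clt}) for all bounded $f$ \citep[see][]{jones04}.

\begin{theorem}\label{thm4}
Assume (B) with $1<\alpha\leq2$, and put $b=\frac{1}{2\gamma}=\frac{\alpha}{2(\alpha-1)}$. If
\[\sum_d\beta(d)<\infty\qquad\mbox{and}\qquad\beta(d)+\varepsilon(d)=o(d^{-b}),\]
then (\ref{clt}) holds for every bounded $f$. In particular, if $a_k\geq ck^2$ and $\sum_d\beta(d)<\infty$, then (\ref{clt}) holds for every bounded $f$, from $\pi$-almost every starting point.
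\end{theorem}
\begin{proof}Given in Section \ref{pf4}.\end{proof}

No regularity of the run lengths is assumed in any of these theorems.

\section{Examples}\label{examples}
\subsection{Frequent resampling}
Let $a_k=\ell k$ with $\ell\geq2$, assume (A), and put $\theta=[\ell]_\rho/\ell<1$. Then $q_i(\rho)=(i+\theta)/(i+1)$, so the worst-case convergence rate is of order $n^{\theta-1}$. The bound of \citet{atchade06} tends to zero only if $\ell>1/(1-\rho)$. Also, $w_{m,n}$ is of order $(n/m)^\theta$. The worst-case mean square error of $S_n(f)/n$ is therefore of order $1/n$, $(\log n)/n$ or $n^{2\theta-2}$ according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. These are the three regimes familiar from P\'olya urns, and Theorem \ref{thm2} extends that threshold to arbitrary schedules.

Far more resampling is compatible with convergence in law. A sampler that uses $P$ only at prime times, and resamples at all other times, satisfies (\ref{harm}). One that uses $P$ only at perfect squares does not.

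\subsection{A slowly mixing chain}
Fix $s>0$ and let $\X=\{0,1,\ldots\}$. Put $F_i=1-(i+2)^{-s}$ for $i\geq-1$ and $\pi(i)=F_i-F_{i-1}$. Let $\pi_i$ be $\pi$ conditioned on $\{0,\ldots,i\}$, and define
\begin{equation}\label{slow}P(i,\cdot)=\frac{F_i\pi_{i+1}-F_{i-1}\pi_i}{\pi(i)}.\end{equation}
The entries are nonnegative because concavity gives $F_i^2\geq F_{i-1}F_{i+1}$. The kernel is built so that $\pi_dP=\pi_{d+1}$, in the spirit of the duality of \citet{df90}.

\begin{proposition}\label{prop}
Let $P$ be given by (\ref{slow}), let $X_0=0$, and let $a_k=\lceil k^\alpha\rceil$ with $\alpha>1$. Then $\varepsilon(d)=2(d+2)^{-s}$ and $\beta(d)\leq4(d+2)^{-s}$. Moreover:
\begin{description}
\item[(i)] There is $c'>0$ such that $e_n\geq c'n^{-\min(\gamma s,1)}$ for all $n\in\A$.
\item[(ii)] If $\alpha<2$ and $s=\frac{\alpha}{2(\alpha-1)}$, there is $f:\X\to[0,1]$ such that $S_n(\bar f)/\sqrt n$ converges in law to no normal distribution, degenerate or not.
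\end{description}
\end{proposition}
\begin{proof}Given in Section \ref{pf5}.\end{proof}

So the exponent in Theorem \ref{thm1}(iii) is optimal, and for $\alpha<2$ one cannot replace $o$ by $O$ in Theorem \ref{thm4}. In (ii) we have $s>1$, so $\sum_d\beta(d)<\infty$ and resampling destroys a CLT that holds for the plain chain. Hence summable mixing suffices for the schedule $\lceil k^\alpha\rceil$ if and only if $\alpha\geq2$. For $\alpha=1.3$ the critical rate is $d^{-13/6}$.

\section{Proofs}\label{proof}
We write $C$ for finite constants that may change from line to line, and $r_n=\#\{k\geq1:a_k<n\}$.

Give each $n\geq1$ a parent $p(n)$. If $n\notin\A$, then $p(n)=n-1$. If $n\in\A$, then $p(n)$ is uniform on $\{0,\ldots,n-1\}$, independently for different $n$. Let $\T$ be the $\sigma$-algebra generated by this tree. Given $\T$, draw $X_0\sim\mu$, and successively set $X_n=X_{p(n)}$ for $n\in\A$ and draw $X_n\sim P(X_{n-1},\cdot)$ for $n\notin\A$. This constructs the sampler.

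Write $m\preceq j$ if $m$ is an ancestor of $j$; a vertex counts as its own ancestor. In that case let $d(m,j)$ be the number of vertices $v\notin\A$ with $m\prec v\preceq j$. Put $D_j=d(0,j)$ and $\G_m=\T\vee\F_m$. The construction has the following properties.
\begin{description}
\item[(T1)] If $v$ is the largest ancestor of $j$ with $v\leq m$, then $\E[g(X_j)\mid\G_m]=P^{d(v,j)}g(X_v)$.
\item[(T2)] If $m$ is the last common ancestor of $i$ and $j$, the states along the path from $m$ to $i$ and those along the path from $m$ to $j$ are independent given $\G_m$.
\item[(T3)] The parents $(p(v))_{v>m}$ are independent of $\F_m$ and of $(p(v))_{v\leq m}$. They determine the subtree of descendants of $m$.
\end{description}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}
Let $T_m(d)=\#\{j\succeq m:d(m,j)\leq d\}$ and $\omega_m=\sum_{a_k>m}1/a_k$.

\begin{lemma}\label{count}
Assume (B). For $m\geq1$ and $d\geq0$,
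\[\omega_m\leq Cm^{-\gamma},\qquad\E T_m(d)\leq(d+1)e^{(d+1)\omega_m},\qquad\E T_0(d)\leq C(d+1)^{1/\gamma}.\]
\end{lemma}
\begin{proof}
We have $r_n\leq Cn^{1/\alpha}$. Summing over the intervals $[2^im,2^{i+1}m)$ gives the first bound.

Now let $m\geq0$, and let $t_k$ be the expected number of vertices $j<a_k$ counted by $T_m(d)$. If $a_k>m$, the $k$th run contains counted vertices only when $p(a_k)$ is counted, which has probability $t_k/a_k$. No run contains more than $d+1$ counted vertices. Hence
\[t_{k+1}\leq t_k\Big(1+\frac{d+1}{a_k}\Big).\]
For the first $k$ with $a_k>m$ we have $t_k\leq d+1$, which gives the second bound. For $m=0$, put $M=\lceil(d+1)^{1/\gamma}\rceil$ and start the recursion at the first $k$ with $a_k>M$. There $t_k\leq M+d+1$, and $(d+1)\omega_M\leq C$. This gives the third bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
In the $k$th run, $D_n=D_{a_k}+u_n$. Therefore
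\[a_{k+1}\E z^{D_{a_{k+1}}}=\sum_{j<a_{k+1}}\E z^{D_j}=(a_k+[\ell_k]_z)\,\E z^{D_{a_k}},\]
and so $\E z^{D_n}=\phi_n(z)$. By (T1), $\Ln=\E P^{D_n}=\phi_n(P)$. Part (ii) follows from the triangle inequality, and its equality case from $P_\rho^d-\pi=\rho^d(I-\pi)$. We also get $e_n\leq\E\varepsilon(D_n)$.

(i) We have $q_i(0)=(a_i+1)/a_{i+1}=\prod_{a_i<n<a_{i+1}}\frac{n}{n+1}>0$. So (\ref{harm}) is equivalent to $\prod_iq_i(0)=0$, and hence to $\sum_i(1-q_i(0))=\infty$.

Suppose that (\ref{harm}) holds. By (\ref{phi}), $D_{a_k}$ is distributed as the sum of the first $k$ terms of a sequence of independent nonnegative integers with generating functions $q_0,q_1,\ldots$. By the Borel--Cantelli lemma, infinitely many of these are almost surely nonzero. Thus $D_n\to\infty$ in probability, and $e_n\to0$.

Suppose that (\ref{harm}) fails. Let $\mathcal N$ be the space of finite signed measures $\nu$ with $\norm{\nu P^d}\to0$. The map $\nu\mapsto\nu q_i(P)$ sends $\mathcal N$ into itself, and we claim that it is injective. If $\nu q_i(P)=0$, multiplication by $I-P$ gives $\nu=\nu Q$, where $Q=(a_iP+P^{\ell_i})/(a_i+1)$. As $Q^d$ is a convex combination of powers $P^j$ with $j\geq d$, we get $\norm{\nu}\leq\norm{\nu P^d}\to0$. This proves the claim.

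Choose $K$ with $\prod_{i\geq K}q_i(0)\geq3/4$, and let $\nu=(\mu-\pi)\prod_{i<K}q_i(P)$. By the claim, $\nu\neq0$. For $k\geq K$, the operator $\prod_{K\leq i<k}q_i(P)$ is a convex combination of powers of $P$ that gives weight at least $3/4$ to $I$. Hence $e_{a_k}\geq\frac34\norm{\nu}-\frac14\norm{\nu}$, and $e_n$ does not tend to $0$.

(iii) We claim that
\begin{equation}\label{smallD}\Pr(D_n\leq d)\leq C(d+1)^{1/\gamma}/n.\end{equation}
This is trivial if $d\geq n/2$ or $u_n>d$. In the remaining case, $n$ lies in a run with $a_k>n/2$, and $\Pr(D_n\leq d)\leq\Pr(D_{a_k}\leq d)\leq\E T_0(d)/a_k$. Lemma \ref{count} then gives (\ref{smallD}). Since $\varepsilon$ is nonincreasing,
\[e_n\leq\E\varepsilon(D_n)\leq\varepsilon(\lfloor n^\gamma\rfloor)+\frac Cn\Big(1+\sum_{i\geq0:\,2^i\leq n^\gamma}\varepsilon(2^i)2^{i/\gamma}\Big).\]
All the assertions follow by comparison with the geometric series of ratio $2^{1/\gamma-s}$.
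\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
Here $\asymp$ denotes two-sided bounds with constants depending only on $\rho$. Fix $n$, and for $a_i<n$ let $l_i=\min(a_{i+1},n)-a_i$. For $0\leq m<n$ put
\[h_{m,n}(z)=\E\sum_{j<n,\;j\succeq m}z^{d(m,j)}.\]

\begin{lemma}\label{hw}
We have $h_{m,n}(\rho)\asymp w_{\max(m,1),n}$. For $m\in\A$ with $m<n$, we also have $\prod_{m\leq a_i<n}(1+[l_i]_\rho/a_i)\asymp w_{m,n}$.
\end{lemma}
\begin{proof}
Let $m$ lie in the $k$th run. Adding the later runs one at a time, each with a uniform parent, we get
\[h_{m,n}(z)=[\min(a_{k+1},n)-m]_z\prod_{m<a_i<n}\Big(1+\frac{[l_i]_z}{a_i}\Big).\]
At $z=\rho$ the first factor lies in $[1,(1-\rho)^{-1}]$. The $k$th run contributes at most $(1-\rho)^{-1}$ to $\log w_{\max(m,1),n}$. Finally, for $i\geq1$,
\[\Big|\log\Big(1+\frac{[l_i]_\rho}{a_i}\Big)-\sum_{u<l_i}\frac{\rho^u}{a_i+u}\Big|\leq\frac{2}{(1-\rho)^2a_i^2},\]
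and these errors have a bounded sum because $a_i\geq i$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $H_m=h_{m,n}(P)\bar f$. By (T1) and (T3), $\E[S_n(\bar f)\mid\F_0]=H_0(X_0)$, and for $1\leq m<n$ the difference $\E[S_n(\bar f)\mid\F_m]-H_m(X_m)$ is $\F_{m-1}$-measurable. Orthogonality of martingale increments gives
\begin{equation}\label{doob}
\E S_n(\bar f)^2=\E H_0(X_0)^2+\sum_{m=1}^{n-1}\E\,\mathrm{Var}\big(H_m(X_m)\mid\F_{m-1}\big).
\end{equation}

(i) By (A), $|H_m|\leq C_0|f|_Vh_{m,n}(\rho)V$. The law of $X_m$ is a mixture of the measures $\mu P^d$, so $\E V^2(X_m)\leq M_2$. Now apply (\ref{doob}) and Lemma \ref{hw}.

(ii) We may assume $\pi(\bar f^2)=1$. Here $P\bar f=\rho\bar f$, so $H_m=h_{m,n}(\rho)\bar f$, and every $X_m$ has law $\pi$. The first term of (\ref{doob}) is at least $1$. The term of index $m\geq1$ is $h_{m,n}(\rho)^2v_m$, where
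\[v_m=1-\rho^2\quad(m\notin\A),\qquad v_m=1-m^{-2}\E S_m(\bar f)^2\quad(m\in\A).\]
If $v_m\geq1/2$ for all $m\in\A$ below $n$, Lemma \ref{hw} finishes the proof. Otherwise let $m$ be the largest exception, so that $\E S_m(\bar f)^2>m^2/2$. Conditioning on one run at a time gives
\[\E[S_n(\bar f)\mid\F_{m-1}]=S_m(\bar f)\prod_{m\leq a_i<n}\Big(1+\frac{[l_i]_\rho}{a_i}\Big).\]
Add the second moment of this variable to those of the martingale increments of index $j>m$. By Lemma \ref{hw}, $\E S_n(\bar f)^2$ is at least a positive constant depending on $\rho$ times
\[m^2w_{m,n}^2+\sum_{m<j<n}w_{j,n}^2.\]
For $1\leq j\leq m$ we have $w_{j,n}=w_{j,m}w_{m,n}$ and $w_{j,m}\leq em/j$. Also $w_{n,n}=1\leq w_{m,n}$. So the last display is at least an absolute constant times $\Lambda_n$.

(iii) Suppose $\Delta(\rho)<1/2$. Since always $w_{m,n}\leq en/m$, there is $\lambda\in(0,1/2)$ such that $w_{m,n}\leq C(n/m)^\lambda$ for all $m\leq n$. Hence $\Lambda_n=O(n)$.

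Conversely, suppose that $\Lambda_n\leq C_1n$ for all $n$; then $C_1\geq1$. Put $x_m=w_{1,m}^{-2}$ and $y_n=\sum_{m\leq n}x_m$, so that $\Lambda_n=y_n/x_n$. Then $y_{n-1}\leq y_n(1-1/(C_1n))$, and iteration gives $y_m\leq2y_n(m/n)^{1/C_1}$ for $m\leq n$. As $(x_m)$ is nonincreasing, $mx_m\leq y_m$. Therefore
\[w_{m,n}^2=x_m/x_n\leq2C_1(n/m)^{1-1/C_1},\]
which gives $\Delta(\rho)\leq(1-1/C_1)/2<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}
Note that $a_k/k\to\infty$ is equivalent to $r_n/n\to0$. The next lemma adapts the martingale approximation of \citet{gordin69}. It reduces both of our central limit theorems to a first moment bound.

\begin{lemma}\label{crit}
Suppose that $r_n/n\to0$ and that the plain stationary chain is ergodic. Let $V\geq1$ satisfy $\pi(V)<\infty$, $PV\in L_V$, $\sup_n\E V(X_n)<\infty$ and $\Vert\mu\Ln-\pi\Vert_V\to0$. Let $f^2\in L_V$. Assume that the series in (\ref{clt}) converges, and that
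\begin{equation}\label{cov}\sum_{i=0}^K\pi\big(|P^i\bar f\;P^K\bar f|\big)\to0\qquad\mbox{as }K\to\infty.\end{equation}
Assume also that there are real sequences $\chi_K\to0$ and $\chi_n'\to0$ with
\begin{equation}\label{L1}\E|S_n(P^K\bar f)|\leq(\chi_K+\chi_n')\sqrt n\qquad\mbox{for all }K\geq0,\ n\geq1.\end{equation}
Then (\ref{clt}) holds.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{lln}\E|S_n(\psi)/n-\pi(\psi)|\to0\qquad\mbox{for all }\psi\in L_V.\end{equation}
Let $G_N(x)$ be the expected absolute value of the average of $\bar\psi$ over the first $N$ states of the plain chain started at $x$. Then $G_N\in L_V$, so $\E G_N(X_m)\to\pi(G_N)$ as $m\to\infty$. Cut the part of each run before time $n$ into blocks of length $N$. At most $N(r_n+1)=o(n)$ indices are left over. Inside a block the process moves by $P$, so $\limsup_n\E|S_n(\bar\psi)|/n\leq\pi(G_N)$. By the mean ergodic theorem $\pi(G_N)\to0$, and (\ref{lln}) follows.

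Fix $K\geq1$ and let $g=\sum_{i<K}P^i\bar f$. Then $g^2\in L_V$ and $g-Pg=\bar f-P^K\bar f$. With $l_k=\min(a_{k+1},n)-a_k$,
\begin{equation}\label{split}S_n(\bar f-P^K\bar f)=\sum_{0<m<n,\;m\notin\A}\zeta_m+\sum_{k=0}^{r_n}Z_k,\end{equation}
where $\zeta_m=g(X_m)-Pg(X_{m-1})$ and $Z_k=g(X_{a_k})-Pg(X_{a_k+l_k-1})$.

The $Z_k$ are uniformly bounded in $L^2$. For $k\geq1$ put
\[Z_k'=\E[Z_k\mid\F_{a_k-1}]=a_k^{-1}S_{a_k}(g-P^{l_k}g).\]
The variables $Z_k-Z_k'$ are orthogonal. By (\ref{L1}), $\E|Z_k'|\leq CKa_k^{-1/2}\leq CKk^{-1/2}$. So the second sum in (\ref{split}) has $L^1$ norm $O(\sqrt{r_n+1})=o(\sqrt n)$.

The first sum is a martingale. Its increments have conditional variances $\Gamma(X_{m-1})$, where $\Gamma=P(g^2)-(Pg)^2\in L_V$. By (\ref{lln}) and $r_n=o(n)$, the sum of these variances divided by $n$ tends to $\pi(\Gamma)$ in $L^1$. For fixed $t$, we have $\E[\zeta_m^2\one_{\{|\zeta_m|>t\}}\mid\F_{m-1}]=\Gamma_t(X_{m-1})$, where $0\leq\Gamma_t\leq\Gamma$ and $\Gamma_t\downarrow0$ as $t\to\infty$. Since $\E\Gamma_t(X_m)\to\pi(\Gamma_t)$, the Lindeberg condition holds. By the martingale CLT \citep[Corollary 3.1]{hh80},
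\[n^{-1/2}S_n(\bar f-P^K\bar f)\Longrightarrow N(0,\pi(\Gamma)).\]
Finally,
\[\pi(\Gamma)=\pi\big[(g-Pg)(g+Pg)\big]=\pi\Big[(\bar f-P^K\bar f)\Big(\bar f+2\sum_{0<i<K}P^i\bar f+P^K\bar f\Big)\Big],\]
which tends to $\sigma^2(f)$ as $K\to\infty$, by (\ref{cov}). By (\ref{L1}), the characteristic functions of $n^{-1/2}S_n(\bar f)$ and $n^{-1/2}S_n(\bar f-P^K\bar f)$ differ at $t$ by at most $|t|(\chi_K+\chi_n')$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Assume (a). For any $\rho\in(0,1)$,
\[\log w_{m,n}\leq\frac{1}{1-\rho}\Big(1+\sum_{m<a_k<n}\frac{1}{a_k}\Big).\]
The interval $(m,n)$ meets at most $2+\log_2(n/m)$ intervals $[2^i,2^{i+1})$. The $i$th contributes at most $2^{-i}r_{2^{i+1}}$ to the sum, and this tends to $0$ as $i\to\infty$. Hence $\Delta(\rho)=0$ for every $\rho$.

Let $P$, $\mu$ and $f$ be as in (b). Then $\sup_d\mu P^d(V)\leq\pi(V)+C_0\mu(V)$. The Cauchy--Schwarz inequality gives $\norm{\nu}_{\sqrt V}^2\leq\norm{\nu}\norm{\nu}_V$, so (A) also holds with $\sqrt V$ and $\sqrt\rho$ in place of $V$ and $\rho$. In particular $|P^K\bar f|_{\sqrt V}\leq C\rho^{K/2}$. This gives (\ref{cov}) and the convergence of the series in (\ref{clt}). Theorem \ref{thm2}, applied with $\sqrt V$ and $\sqrt\rho$ to the function $P^K\bar f$, gives (\ref{L1}) with $\chi_K=C\rho^{K/2}$ and $\chi_n'=0$. Since $\A$ has density zero, (\ref{harm}) holds and $D_n\to\infty$ in probability. So $\Vert\mu\Ln-\pi\Vert_V\leq C_0\mu(V)\E\rho^{D_n}\to0$. The other hypotheses of Lemma \ref{crit} follow directly from (A), and (b) is proved.

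Assume (b). Take $\mu=\pi=N(0,1)$, $P(x,\cdot)=\pi$, $f(x)=x$ and $V(x)=1+x^2$, so that $\sigma^2(f)=1$. Given $\T$, the list $X_0,\ldots,X_{n-1}$ consists of $n-r_n$ independent standard normal variables, repeated with multiplicities $n_i\geq1$ that sum to $n$. Thus $S_n(f)$ is conditionally centred normal, with variance $\sum n_i^2\geq\sum(3n_i-2)=n+2r_n$. It follows that
\[\E\cos\big(S_n(f)/\sqrt n\big)\leq e^{-1/2-r_n/n}.\]
By (b) the left side tends to $e^{-1/2}$, so $r_n/n\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}\label{pf4}
A slow excursion that begins early can be copied many times. We therefore do not bound the variance of the whole sum. We cut each ancestral line at a distance that depends on the birth time of the ancestor. The contribution from before the cut is bounded in $L^1$, and the rest in $L^2$.

We work under the hypotheses of the theorem, with $|\bar f|\leq1$. Fix $K\geq0$ and put $g=P^K\bar f$. No constant or $o(\cdot)$ term below depends on $K$. As $\gamma b=1/2$, Theorem \ref{thm1}(iii) gives $e_m=o(m^{-1/2})$. Since $|P^dg|\leq1$,
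\begin{equation}\label{basic}\E|P^dg(X_m)|\leq\beta(K+d)+e_m.\end{equation}
Let $J_m=\lfloor m^\gamma\rfloor$. By Lemma \ref{count},
\begin{equation}\label{short}
(d+1)\omega_m\leq C\quad\mbox{and}\quad\E T_v(d)\leq C(d+1)\qquad\mbox{for }v\geq m\geq1,\ 0\leq d<J_m.
\end{equation}
Let $\tau_j$ be the largest $m\preceq j$ with $d(m,j)\geq J_m$. It exists because $J_0=0$. Write
\[g(X_j)=R_j+Y_j,\qquad R_j=P^{d(\tau_j,j)}g(X_{\tau_j}).\]

\begin{lemma}\label{far}
$\sum_{j<n}\E|R_j|=o(\sqrt n)$.
\end{lemma}
\begin{proof}
There is a sequence $\kappa_m\downarrow0$ with $\beta(J_m)+e_m\leq\kappa_m(m+1)^{-1/2}$ for all $m\geq0$. The event $\{\tau_j=m,\ d(m,j)=d\}$ is determined by $(p(v))_{v>m}$, and it requires $d\geq J_m$. As $\beta$ is nonincreasing, (T3) and (\ref{basic}) give
\begin{equation}\label{Rj}\E|R_j|\leq\E\big[\kappa_{\tau_j}(\tau_j+1)^{-1/2}\big].\end{equation}

Let $M\geq1$ be an integer. Suppose that $j\geq M$ and $\tau_j<M$, and let $v$ be the smallest ancestor of $j$ with $v\geq M$. Then $p(v)<M$, and $d(v,j)<J_v$ because $v>\tau_j$. The event $\{p(v)<M\}$ is independent of $T_v(J_v-1)$. Its probability is $1$ for $v=M$, is $M/v$ for $v>M$ in $\A$, and is $0$ for all other $v>M$. By (\ref{short}), $\E T_v(J_v-1)\leq Cv^\gamma$. Hence
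\[\E\#\{j<n:\tau_j<M\}\leq M+CM^\gamma+CM\sum_{M<a_k<n}a_k^{-1/\alpha}\leq CM\Big(1+\log^+\frac nM\Big).\]
The last step holds because $r_n\leq Cn^{1/\alpha}$, so each dyadic interval contributes a bounded amount to the sum.

Now sum (\ref{Rj}) over $j$, and group the terms according to $2^i\leq\tau_j+1<2^{i+1}$. We get
\[\frac{1}{\sqrt n}\sum_{j<n}\E|R_j|\leq C\sum_{i\geq0:\,2^i\leq n}\kappa_{2^i-1}\Big(\frac{2^i}{n}\Big)^{1/2}\Big(1+\log\frac{n}{2^i}\Big).\]
The coefficients of the $\kappa_{2^i-1}$ have a bounded sum, and each tends to $0$ as $n\to\infty$. Since $\kappa_m\to0$, the right side tends to $0$.
\end{proof}

\begin{lemma}\label{near}
$\E\big(\sum_{j<n}Y_j\big)^2\leq Cn\sum_{d\geq K}\beta(d)+o(n)$.
\end{lemma}
\begin{proof}
Condition on $\T$. Let $m$ be the last common ancestor of $i$ and $j$, and let $d=\max\{d(m,i),d(m,j)\}$. By symmetry assume $d=d(m,i)$. By (T2),
\[\E[Y_iY_j\mid\G_m]=\E[Y_i\mid\G_m]\,\E[Y_j\mid\G_m].\]
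If $d\geq J_m$, then $\tau_i\succeq m$, and the first factor vanishes by (T1). If $d<J_m$, then $\tau_i\prec m$, because $J$ is nondecreasing. The first factor is then $U-\E[U\mid\G_{\tau_i}]$, where $U=P^dg(X_m)$. As $|Y_j|\leq2$, in both cases
\[\big|\E[Y_iY_j\mid\T]\big|\leq4\cdot\one_{\{d<J_m\}}\,\E\big[|P^dg(X_m)|\;\big|\;\T\big].\]
Let $c_m(d)$ be the expected number of ordered pairs $(i,j)$ that give the values $m$ and $d$. Whether a pair does so is determined by $(p(v))_{v>m}$. So (T3) and (\ref{basic}) yield
\begin{equation}\label{pairs}
\E\Big(\sum_{j<n}Y_j\Big)^2\leq4\sum_{m=1}^{n-1}\sum_{d<J_m}c_m(d)\big(\beta(K+d)+e_m\big).
\end{equation}

We claim that
\begin{equation}\label{cum}\sum_{d'\leq d}c_m(d')\leq C(d+1)\qquad\mbox{for }d<J_m.\end{equation}
Pairs with $i=m$ or $j=m$ contribute at most $2\E T_m(d)$. Any other pair determines two paths that leave $m$ through distinct children $v,v'$ and share no vertex except $m$. Two prescribed paths of this kind involve disjoint sets of parent variables. The probability that both are in the tree is therefore the product of their probabilities. We sum over such pairs of paths and then drop the disjointness constraint, keeping only $v\neq v'$. This bounds their contribution by
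\[\sum_{v\neq v'}\Pr(p(v)=m)\Pr(p(v')=m)\,\E T_v(d)\,\E T_{v'}(d).\]
The possible children of $m$ are $m+1$ and the times $a_k>m$, and $\Pr(p(a_k)=m)=1/a_k$. By (\ref{short}), the last display is at most $C(2\omega_m+\omega_m^2)(d+1)^2\leq C(d+1)$. This proves (\ref{cum}).

The weights $\beta(K+d)+e_m$ are nonnegative and nonincreasing in $d$. By (\ref{cum}) and summation by parts, the right side of (\ref{pairs}) is at most
\[C\sum_{m=1}^{n-1}\sum_{d<J_m}\big(\beta(K+d)+e_m\big)\leq Cn\sum_{d\geq K}\beta(d)+C\sum_{m<n}m^\gamma e_m.\]
The last sum is $o(n)$, because $\gamma\leq1/2$ and $e_m=o(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We apply Lemma \ref{crit} with $V\equiv1$. We know that $r_n=o(n)$ and $e_n\to0$, and the stationary chain is ergodic because $\beta(d)\to0$. The series in (\ref{clt}) is dominated by $\sum_d\beta(d)$. The sum in (\ref{cov}) is at most $(K+1)\beta(K)$, which tends to $0$ as $b\geq1$. Lemmas \ref{far} and \ref{near} give (\ref{L1}) with $\chi_K=C(\sum_{d\geq K}\beta(d))^{1/2}$. This proves (\ref{clt}).

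For the last assertion take $\alpha=2$, so that $b=1$. A nonincreasing summable sequence is $o(1/d)$. This applies to $\beta(d)$. By Fubini's theorem it also applies to $\norm{P^d(x,\cdot)-\pi}$ for $\pi$-almost every $x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pf5}
Multiplying (\ref{slow}) by $\pi(i)$ and summing over $i\leq d$ gives $\pi_dP=\pi_{d+1}$. Hence $\pi P=\pi$, $P^d(0,\cdot)=\pi_d$ and $\varepsilon(d)=2(1-F_d)$. For $i\geq1$ we have $\pi(i)\delta_i=F_i\pi_i-F_{i-1}\pi_{i-1}$, and therefore
\[\pi(i)P^d(i,\cdot)=\pi(i)\pi_{i+d}+F_{i-1}(\pi_{i+d}-\pi_{i+d-1}).\]
Since $\norm{\pi_j-\pi_{j-1}}=2\pi(j)/F_j$, we get $\beta(d)\leq2(1-F_d)+2\sum_{i\geq1}\pi(i+d)=4(1-F_d)$.

For this schedule $\ell_i\leq C(i+1)^{\alpha-1}$. So for $n\geq1$ in the $k$th run, (\ref{phi}) gives
\begin{equation}\label{meanD}
\E D_n=u_n+\sum_{i<k}\frac{\ell_i(\ell_i-1)}{2a_{i+1}}\leq C(k+1)^{\alpha-1}\leq Cn^\gamma.
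\end{equation}

(i) Given $\T$, the law of $X_n$ is $\pi_{D_n}$. Thus
\[e_n\geq\Pr(X_n=0)-\pi(0)=\pi(0)\,\E\big(F_{D_n}^{-1}-1\big)\geq\pi(0)\,\E(D_n+2)^{-s}.\]
By Jensen's inequality and (\ref{meanD}), this is at least a positive constant times $n^{-\gamma s}$. For $n\in\A$ it is also at least $\pi(0)2^{-s}/n$, since $\Pr(D_n=0)\geq\Pr(p(n)=0)=1/n$.

(ii) Now $\gamma s=1/2$. Give $\mathcal K=[0,1]^{\X}$ the product topology, which makes it a compact metrizable space. By dominated convergence,
\[\Phi_n(f)=\E\exp\big(\mathrm{i}S_n(\bar f)/\sqrt n\big)\]
is continuous on $\mathcal K$. Suppose that (ii) is false. Then $\Phi_n(f)\to\Phi(f)\neq0$ for every $f\in\mathcal K$.

For each integer $r\geq1$, the closed sets $\{f:\sup_{n\geq N}|\Phi_n(f)-\Phi_N(f)|\leq1/r\}$, $N\geq1$, cover $\mathcal K$. By Baire's theorem the union of their interiors is dense, and some $f_*$ belongs to this union for every $r$. Since each $\Phi_N$ is continuous, it follows that
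\begin{equation}\label{baire}\Phi_n(f_n)\to\Phi(f_*)\qquad\mbox{whenever }f_n\to f_*\mbox{ in }\mathcal K.\end{equation}

Fix $t>0$ and let $I_n=\{x:x>tn^\gamma\}$. Then $\lambda_n=\sqrt n\,\pi(I_n)$ tends to $\lambda=t^{-s}$. We have $\pi_d(I_n)\leq\pi(I_n)$ for all $d$, and $\pi_d(I_n)=0$ for $d\leq tn^\gamma$. By (\ref{meanD}) and Markov's inequality,
\[\E S_n(\one_{I_n})/\sqrt n\leq\lambda_n\max_{j<n}\Pr(D_j>tn^\gamma)\leq C\lambda_n/t,\]
with $C$ independent of $t$. Put $f_n=f_*\one_{I_n^c}$ and $f_n'=f_n+\one_{I_n}$. Both sequences lie in $\mathcal K$ and converge to $f_*$. Their centred and normalized sums differ by $S_n(\one_{I_n})/\sqrt n-\lambda_n$. Hence
\[\big|\Phi_n(f_n')-e^{-\mathrm{i}\lambda_n}\Phi_n(f_n)\big|\leq C\lambda_n/t.\]
By (\ref{baire}), $|\Phi(f_*)|\,|1-e^{-\mathrm{i}\lambda}|\leq C\lambda/t$. Dividing by $\lambda$ and letting $t\to\infty$ gives $\Phi(f_*)=0$, a contradiction.\qed

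\end{document}
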